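\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fv}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}{Method}

\title{A Fast Gradient Method without Error Accumulation and the Exact Oracle Complexity of Structured Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ito and Fukuda gave a classical and a fast gradient method for convex problems described by lower models with curvature $L$ and inexactness $\delta$, in an arbitrary norm. With $D=Ld(x^*)/\sigma$, their error bounds are $O(D/k)+\delta$ and $O(D/k^2+k\delta)$. Intermediate methods do better, but they must be tuned to $D/\delta$ and to the horizon. We propose one method which is given neither $\delta$, $D$, nor the horizon, and whose error after $k$ oracle calls is at most
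\[
(1+o(1))\Big(\frac{4D}{k^2}+2\sqrt{\frac{D\delta}{k}}+\delta\Big).
\]
The term $o(1)$ depends on $k$ only. We also determine the minimax error of this problem class exactly, for every $k$, $D$, and $\delta$, by a lower bound which covers randomized methods. The proposed method attains this value exactly when $\delta=0$, and up to the factor $1+o(1)$ uniformly in $D$ and $\delta$. For $\delta=0$, the lower bound already holds for maxima of finitely many smooth convex functions.

\medskip\noindent
\textbf{Keywords:} structured convex optimization; inexact oracle; fast gradient method; mirror-descent method; dual-averaging method; adaptive methods; complexity bounds
\end{abstract}

\section{Introduction}

\subsection{Background on acceleration with inexact models}

The fast gradient method of Nesterov \cite{Nes83,Nes05} is more sensitive to oracle errors than the classical one. Devolder, Glineur, and Nesterov \cite{DGN14} quantified this for affine inexact oracles. Ito and Fukuda \cite{IF} treated a larger class of \emph{structured problems}, in which the oracle may return any convex lower model. It contains smooth, composite, and saddle structures and their inexact versions (see also \cite{GT19} for a later model of this kind).

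Their main result on this class is \cite[Theorem 5.1 and Corollaries 5.2, 5.3]{IF}. Put $D=Ld(x^*)/\sigma$, in the notation of Section~\ref{ssec-setting}. In a priori form, it bounds the error $f(\hat x_k)-f(x^*)$ after $k+1$ oracle calls by
\begin{equation}\label{IF-bounds}
\frac{D}{k+1}+\delta
\qquad\text{and}\qquad
\frac{4D}{(k+1)(k+2)}+\frac{k+3}{3}\,\delta
\end{equation}
for the Classical Gradient Method (CGM) and the Fast Gradient Method (FGM), respectively. The first bound decreases slowly and the second one diverges.

The closest earlier work to ours is the Intermediate Gradient Method (IGM) of Devolder, Glineur, and Nesterov \cite{DGN13}. Its switching policy lets the weights grow as in the FGM and then freezes them. The right moment to freeze depends on $\delta$, $D$, and the target accuracy. Its power policy avoids these inputs, but gives $O(D/k^p+k^{p-1}\delta)$ for an exponent $p\in[1,2]$ fixed in advance. The universal variant \cite{KDG21} also takes $p$ as an input, and the accelerated AdaGrad-type method of \cite{RJS24} retains the term $k\delta$.

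Adaptation to an unknown distance to the solution has been studied extensively for non-smooth problems. The guarantees in \cite{CH22,CH24,MD23} carry logarithmic or doubly logarithmic factors.

Exact minimax errors are known for some Euclidean subclasses with $\delta=0$: unconstrained smooth problems \cite{Dr17,KF16} and composite problems \cite{JDR}. There the constant $4$ in \eqref{IF-bounds} can be halved. Zoll and Grimmer \cite{ZG26} recently developed optimized methods for inexactly smooth functions. For the structured class, we are aware only of lower bounds which leave a constant-factor gap, such as those following from \cite{DGN14,NY83}. We also know of no method which attains the optimal order without information on $D/\delta$.

\subsection{Our contributions}

Define
\begin{equation}\label{def-t}
t_{-1}:=0,\qquad t_i:=\frac{1+\sqrt{1+4t_{i-1}^2}}{2},\qquad
\lambda_i(m):=\min\{t_i,m\}\qquad(i\ge0,\ 1\le m\le\infty),
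\end{equation}
and, for $D>0$ and $\delta\ge0$,
\begin{equation}\label{def-E}
\cE_k(D,\delta):=\min_{1\le m\le\infty}
\frac{D+\delta\sum_{i=0}^k\lambda_i(m)^2}{\sum_{i=0}^k\lambda_i(m)}.
\end{equation}
This is the estimate of the IGM with the best switching policy. We do not claim as new that it can be reached when $D$, $\delta$, and $k$ are known. Our results are the following.

\begin{itemize}
\item \emph{Adaptation} (Theorem~\ref{main} and Corollary~\ref{cor-main}). Method~\ref{alg} needs the same constants as the FGM of \cite{IF}, namely $L$ and $\sigma$. For every norm, prox-function, and possibly unbounded feasible set, it satisfies
\[
f(\hat x_k)-f(x^*)\le(1+\varepsilon_k)\,\cE_k(D,\delta)\qquad\text{for all }k\ge1,
\]
where $\varepsilon_k\to0$ is an explicit numerical sequence. If $\delta=0$, the factor $1+\varepsilon_k$ can be dropped.

\item \emph{Exact optimality} (Theorem~\ref{lower}). No method guarantees less than $\cE_k(D,\delta)$ on the structured class with $k+1$ calls, even if it is randomized and knows $D$, $\delta$, and $k$. For $\delta=0$, this remains true for finite maxima of smooth convex functions. Hence the factor two gained in \cite{JDR,KF16} is unavailable for the saddle structure.
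\end{itemize}

For comparison, every choice of weights in \cite{DGN13,IF} which ignores $D/\delta$ yields an estimate that is, in the worst case, at least $\frac12\sqrt{k+1}$ times $\cE_k$ (Section~\ref{ssec-fixed}). Table~\ref{table} summarizes the bounds.

\begin{table}[htbp]
\centering
\caption{Error bounds after $k+1$ oracle calls. Starred rows are the new results.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\hline
method & inputs besides $L$, $\sigma$ & error\\
\hline\hline
CGM \cite{IF} & none & $\le D/(k+1)+\delta$\\
FGM \cite{IF} & none & $\le 4D/((k+1)(k+2))+(k+3)\delta/3$\\
IGM, power policy \cite{DGN13} & $p\in[1,2]$ & $O(D/k^p+k^{p-1}\delta)$\\
IGM, best switching \cite{DGN13} & $D$, $\delta$, $k$ & $\le\cE_k(D,\delta)$\\
\hline
*Method~\ref{alg} & none & $\le(1+o(1))\,\cE_k(D,\delta)$\\
*any method, worst case & arbitrary & $\ge\cE_k(D,\delta)$\\
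\hline
\end{tabular}
\end{table}

The method maintains several switching policies at once and lets them share each oracle call. A policy gains or loses because the common test point differs from the one it proposed. These amounts are recorded in a positive \emph{reserve}, and a policy which loses shortens its step. Each shortening increases the product of all reserves. The reserves are bounded, so only $o(k)$ steps are lost in total.

Serving many step sizes with one gradient at a weighted mean is an idea of MetaGrad \cite{EK16}, and the multiplicative update of the reserves resembles Prod \cite{CMS07}. The auxiliary functions and the relation $(R_k)$ follow \cite{IF,Nes05}. Keeping the best point found so far is the usual device of monotone accelerated methods \cite{BT09}. The hard instances descend from the maxima of shifted coordinates of Nemirovski and Yudin \cite{NY83}.

Section~\ref{sec-existing} examines the existing estimates and the quantity $\cE_k$. Section~\ref{sec-aux} constructs the shared iteration. Section~\ref{sec-method} states and analyzes the method, and Section~\ref{sec-lower} proves the lower bounds.

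\subsection{Problem setting and assumptions}\label{ssec-setting}

Let $E$ be a finite dimensional real space with a norm $\norm{\cdot}$, and let $Q\subset E$ be closed and convex. We minimize over $Q$ a lower semicontinuous convex function $f$ which is finite on $Q$. We assume that a minimizer $x^*$ exists and write $f^*:=f(x^*)$.

The \emph{prox-function} $d$ is continuously differentiable and $\sigma$-strongly convex on $Q$. Its minimizer on $Q$ is $x_0$, and $d(x_0)=0$. With $\xi(z,x):=d(x)-d(z)-\fv{\nabla d(z)}{x-z}$, we have
\[
\xi(z,x)\ge\frac\sigma2\norm{x-z}^2,\qquad d(x)\ge\frac\sigma2\norm{x-x_0}^2\qquad(x,z\in Q).
\]

The problem is \emph{structured} with constants $L>0$ and $\delta\ge0$ if an oracle call at $y\in Q$ returns a proper lower semicontinuous convex function $l_f(y;\cdot)$ such that
\begin{equation}\label{struc}
l_f(y;x)\le f(x)\le l_f(y;x)+\frac L2\norm{x-y}^2+\delta,\qquad\forall x\in Q.
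\end{equation}
This is the setting of \cite[Corollary 5.3]{IF}. Throughout, $\beta:=L/\sigma$, and $D$ is any positive number with $D\ge\beta d(x^*)$.

Complexity is counted in oracle calls. As in \cite{IF}, the iterations minimize models plus an affine function plus a multiple of $d$ over $Q$. Our method also evaluates the models. In addition, it solves one initial subproblem with $\frac L2\norm{x-x_0}^2$ in place of $\beta d(x)$, of the kind used in \cite{Nes05}. In the standard Euclidean setting the two kinds coincide.

\section{Existing estimates}\label{sec-existing}

From \eqref{def-t} we have
\begin{equation}\label{t-facts}
t_0=1,\qquad t_i^2=t_{i-1}^2+t_i=\sum_{j=0}^it_j,\qquad\frac{i+2}2\le t_i\le i+1.
\end{equation}
We write $K:=k+1$ and
\[
A_k(m):=\sum_{i=0}^k\lambda_i(m),\qquad
P_k(m):=\sum_{i=0}^k\lambda_i(m)(\lambda_i(m)-1),\qquad
F_k(m):=\frac{D+\delta P_k(m)}{A_k(m)}.
\]
Thus $\cE_k(D,\delta)=\delta+\min_mF_k(m)$ and $\cE_k(D,0)=D/t_k^2$.

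\subsection{Methods with predetermined weights}\label{ssec-fixed}

After rescaling the weights, the a priori estimates for the CGM and the FGM in \cite[Corollary 5.2]{IF} and for the IGM in \cite{DGN13} all take the form
\[
\frac{D+\delta\sum_{i=0}^k\nu_i}{A},\qquad\text{where }A=\sum_{i=0}^k\lambda_i\text{ and }\nu_i\ge\lambda_i^2.
\]
Suppose that the coefficients do not depend on $D/\delta$. For $\delta=0$, the ratio of this estimate to $\cE_k$ is $t_k^2/A$. As $\delta/D\to\infty$, the ratio tends to $\sum_i\nu_i/A\ge A/K$. The product of these two numbers is at least $t_k^2/K\ge K/4$. Hence the supremum of the ratio is at least $\sqrt K/2$.

\subsection{The optimally tuned intermediate method}

\begin{lemma}\label{lem-E}
Fix $k\ge0$ and put $\cE:=\cE_k(D,\delta)$. Let $\phi(\lambda):=\cE\lambda-\delta\lambda^2$, $\mu:=\cE/(2\delta)$ (with $\mu=\infty$ if $\delta=0$), and $m^*:=\max\{1,\mu\}$.
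\begin{itemize}
\item[(i)] $D=\sum_{i=0}^k\phi(\lambda_i(m^*))$; that is, $m^*$ is a minimizer in \eqref{def-E}.
\item[(ii)] We have
\[
\max\Big\{\delta+\frac D{t_k^2},\ 2\sqrt{\frac{D\delta}K}\Big\}\le\cE\le\frac{4D}{K^2}+2\sqrt{\frac{D\delta}K}+\delta.
\]
\item[(iii)] If $q>1$ and $q^N\ge t_k$, then some $m\in\{1,q,\ldots,q^N\}$ satisfies $F_k(m)\le(1+(q-1)^2)(\cE-\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{def-E}, $\sum_i\phi(\lambda_i(m))\le D$ for all $m$, with equality for some $m$. Each $\lambda_i(m^*)$ maximizes $\phi$ on $[1,t_i]$, so equality holds at $m^*$.

(ii) The first lower bound follows from $A_k(m)\le t_k^2$. For $\delta>0$, the second follows from (i) and $\phi\le\cE^2/(4\delta)$.

For the upper bound, \eqref{t-facts} gives $A_k(m)\ge\int_0^K\min\{m,u/2\}\,du$. The integral is $m(K-m)$ if $m\le K/2$ and $K^2/4$ otherwise. In both cases $1/A_k(m)\le1/(mK)+4/K^2$. Therefore
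\[
\cE\le\frac{4D}{K^2}+\frac D{mK}+\delta m\qquad(1\le m<\infty).
\]
Take $m=\max\{1,\sqrt{D/(K\delta)}\}$, or let $m\to\infty$ if $\delta=0$.

(iii) If $\mu\le1$ or $\mu\ge t_k$, then $m=1$ or $m=q^N$, respectively, gives the same weights as $m^*$. Otherwise choose a grid point with $m\le\mu\le qm$. The weights for $m$ and $m^*=\mu$ differ only when $t_i>m$, and there are at most $A_k(m)/m$ such indices. For each of them,
\[
\phi(\lambda_i(m^*))-\phi(\lambda_i(m))\le\phi(\mu)-\phi(m)=\delta(\mu-m)^2.
\]
By (i), the sum of the left-hand sides is $A_k(m)(F_k(m)+\delta-\cE)$. Hence
\[
F_k(m)-(\cE-\delta)\le\frac{\delta(\mu-m)^2}m\le(q-1)^2\delta\mu.
\]
Finally, $\delta\mu\le\delta(2\mu-1)=\cE-\delta$.
\end{proof}

\section{Construction of auxiliary functions sharing one oracle call}\label{sec-aux}

Call a pair $(\psi,S)$ with $S\ge0$ \emph{admissible} if $\psi-\beta d$ is finite, lower semicontinuous, and convex on $Q$, and
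\begin{equation}\label{admissible}
\psi(x)\le Sf(x)+\beta d(x),\qquad\forall x\in Q.
\end{equation}
We write $\psi^*:=\min_Q\psi$. We use the following standard fact \cite[Property 2]{Tseng08}, \cite[Lemma 3.2]{IF}: when $\psi-\beta d$ is finite, lower semicontinuous, and convex on $Q$, the function $\psi$ has a unique minimizer $z$ on $Q$, and
\begin{equation}\label{three-point}
\psi(x)\ge\psi^*+\beta\xi(z,x),\qquad\forall x\in Q.
\end{equation}

Given a model $l=l_f(y;\cdot)$ and a weight $a>0$, we set $S^+:=S+a$ and use either the Mirror-Descent (MD) or the Dual-Averaging (DA) update of \cite{IF}:
\begin{equation}\label{update}
\text{(MD)}\quad\psi^+:=\psi^*+\beta\xi(z,\cdot)+al,
\qquad\qquad
\text{(DA)}\quad\psi^+:=\psi+al.
\end{equation}
The choice may change at every step. By \eqref{three-point}, both updates satisfy
\begin{equation}\label{sandwich}
\psi^*+\beta\xi(z,\cdot)+al\ \le\ \psi^+\ \le\ \psi+al\qquad\text{on }Q.
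\end{equation}
Since $l\le f$ on $Q$, the pair $(\psi^+,S^+)$ is admissible.

A \emph{run} consists of an admissible pair $(\psi,S)$, a fixed \emph{cap} $m\in[1,\infty]$, and a \emph{reserve} $B>0$. All runs share an approximate solution $\hat x_k\in Q$ and a number $V_k$, which will satisfy $f(\hat x_k)\le V_k+\delta$. Define
\[
\Lambda_m(S):=\min\Big\{m,\frac{1+\sqrt{1+4S}}2\Big\}.
\]

\medskip\noindent\textbf{Shared iteration $k$.}
We are given $(\hat x_{k-1},V_{k-1})$ and finitely many runs, indexed by $j$. Let $z_j:=\argmin_Q\psi_j$.
\begin{enumerate}
\item \emph{Test point.} Set
\[
\lambda_j:=\Lambda_{m_j}(S_j),\qquad
u_j:=\Big(1-\frac1{\lambda_j}\Big)\hat x_{k-1}+\frac1{\lambda_j}z_j,\qquad
p_j:=\frac{\lambda_j^2/B_j}{\sum_{j'}\lambda_{j'}^2/B_{j'}}.
\]
Call the oracle at $x_k:=\sum_jp_ju_j$. Write $l_k:=l_f(x_k;\cdot)$ and $\delta_k:=\max\{0,\,l_k(\hat x_{k-1})-V_{k-1}\}$.

\item \emph{Trial steps.} Compute $z_j':=\argmin_Q\{\lambda_jl_k+\beta\xi(z_j,\cdot)\}$ and
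\[
u_j':=\Big(1-\frac1{\lambda_j}\Big)\hat x_{k-1}+\frac1{\lambda_j}z_j',\qquad
W_j:=l_k(u_j')+\frac L2\norm{u_j'-u_j}^2,\qquad
W:=\sum_jp_jW_j.
\]

\item \emph{Approximate solution.} If $W<V_{k-1}$, set $(\hat x_k,V_k):=(\sum_jp_ju_j',\,W)$. Otherwise set $(\hat x_k,V_k):=(\hat x_{k-1},V_{k-1})$.

\item \emph{Damping.} Set
\[
\rho_j:=\frac{\lambda_j^2(W-W_j)}{B_j},\qquad
\kappa:=\sum_j\max\{\rho_j,0\},\qquad
w_k:=\frac1{1+2\kappa}.
\]
Let $w_{k,j}:=w_k$ if $\rho_j>0$ and $w_{k,j}:=1$ otherwise. Update $(\psi_j,S_j)$ by \eqref{update} with the model $l_k$ and the weight $w_{k,j}\lambda_j$. Set $B_j^+:=B_j(1-w_{k,j}\rho_j)$.
\end{enumerate}

All these points lie in $Q$ because $\lambda_j\ge1$. The reserves stay positive because $w_k\kappa<1/2$. With only one run we have $\rho_1=0$, so no damping occurs and the reserve does not change.

\begin{theorem}\label{one-step}
Suppose that $f(\hat x_{k-1})\le V_{k-1}+\delta$. Then the shared iteration has the following properties.
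\begin{itemize}
\item[(a)] $\delta_k\le\delta$, $V_k\le V_{k-1}$, and $f(\hat x_k)\le V_k+\delta$.
\item[(b)] For every run, with the index $j$ omitted,
\[
S^+V_k+B^+-(\psi^+)^*\ \le\ SV_{k-1}+B-\psi^*+\lambda(\lambda-1)\delta_k.
\]
\item[(c)] $\sum_j\ln(B_j^+/B_j)\ge(1-w_k)^2/4$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $l_k(\hat x_{k-1})\le f(\hat x_{k-1})\le V_{k-1}+\delta$, so $\delta_k\le\delta$. Let $y:=\sum_jp_ju_j'$. By \eqref{struc} and the convexity of $l_k$ and $\norm{\cdot}^2$,
\[
f(y)\le l_k(y)+\frac L2\Big\|\sum_jp_j(u_j'-u_j)\Big\|^2+\delta\le W+\delta.
\]
Step 3 now gives the other two assertions.

(b) Write $w:=w_{k,j}\in(0,1]$ and $a:=w\lambda$. By \eqref{sandwich} and $\xi\ge0$,
\[
(\psi^+)^*-\psi^*\ge w\min_Q\{\lambda l_k+\beta\xi(z,\cdot)\}
\ge w\Big(\lambda l_k(z')+\frac L2\norm{z'-z}^2\Big).
\]
Since $u'-u=(z'-z)/\lambda$, the convexity of $l_k$ gives
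\[
\lambda^2W_j\le\lambda(\lambda-1)(V_{k-1}+\delta_k)+\lambda l_k(z')+\frac L2\norm{z'-z}^2.
\]
The update of the reserve can be written as $w\lambda^2W_j=a\lambda W+B^+-B$. Combining these three relations with $W\ge V_k$, we obtain
\[
(\psi^+)^*-\psi^*\ge B^+-B+aV_k-a(\lambda-1)(V_{k-1}-V_k)-a(\lambda-1)\delta_k.
\]
The definition of $\Lambda_m$ gives $a(\lambda-1)\le\lambda(\lambda-1)\le S$. As $V_{k-1}\ge V_k$, the right-hand side is at least
\[
B^+-B+S^+V_k-SV_{k-1}-\lambda(\lambda-1)\delta_k.
\]

(c) The choice of $p_j$ gives $\sum_j\rho_j=0$. Hence the negative $\rho_j$ sum to $-\kappa$, and
\[
\prod_j\frac{B_j^+}{B_j}
=\prod_{\rho_j\le0}(1+|\rho_j|)\prod_{\rho_j>0}(1-w_k\rho_j)
\ge(1+\kappa)(1-w_k\kappa)=\frac{(1+w_k)^2}{4w_k}.
\]
By $\ln x\ge1-1/x$, the logarithm of the last expression is at least $(1-w_k)^2/(1+w_k)^2\ge(1-w_k)^2/4$.
\end{proof}

Suppose that a run is launched with reserve $B^0$ and with $SV\le\psi^*$, where $V$ is the current shared value. Summing (b), we find that after iteration $k$ it satisfies
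\[
(R_k)\qquad SV_k+B\le\psi^*+B^0+C,
\]
where $C$ is the sum of its terms $\lambda(\lambda-1)\delta_i$ so far. By \eqref{admissible}, $\psi^*\le Sf^*+D$. With $\Delta_k:=V_k-f^*$, the relation $(R_k)$ therefore yields
\begin{equation}\label{run-bound}
S\Delta_k+B\le D+B^0+C.
\end{equation}

The next lemma compares a damped run with the undamped weights $\lambda_i(m)$. Let $\cA_m$ be the continuous function on $[0,\infty)$ with $\cA_m(0)=0$ and slope $\lambda_i(m)$ on $[i,i+1]$. It is convex, and $\cA_m(k+1)=A_k(m)$.

\begin{lemma}\label{growth}
Let $S\ge0$, $w\in[0,1]$, and $S^+=S+w\Lambda_m(S)$.
\begin{itemize}
\item[(i)] If $S\le t_{i-1}^2$, then $\Lambda_m(S)\le\lambda_i(m)$ and $S^+\le t_i^2$.
\item[(ii)] If $S\ge\cA_m(\omega)$, then $S^+\ge\cA_m(\omega+w)$.
\item[(iii)] If $0\le\omega\le k+1$, then $\cA_m(\omega)\ge A_k(m)\big(1-(k+1-\omega)/t_k\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
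The function $\Lambda_m$ is nondecreasing and concave, and $\Lambda_m(t_{i-1}^2)=\lambda_i(m)$. Together with \eqref{t-facts}, this proves (i).

(ii) We first check that $\Lambda_m(\cA_m(i))=\lambda_i(m)$ for integers $i\ge0$. If $t_{i-1}\le m$, this holds because $\cA_m(i)=t_{i-1}^2$. Otherwise, induction gives $m\ge\Lambda_m(\cA_m(i))\ge\Lambda_m(\cA_m(i-1))=m$.

For $\omega=i+\tau$ with $\tau\in[0,1]$, concavity now gives
\[
\Lambda_m(\cA_m(\omega))\ge(1-\tau)\lambda_i(m)+\tau\lambda_{i+1}(m)=\cA_m(\omega+1)-\cA_m(\omega).
\]
Thus $S^+\ge(1-w)\cA_m(\omega)+w\cA_m(\omega+1)\ge\cA_m(\omega+w)$.

(iii) We have $\cA_m(\omega)\ge A_k(m)-(k+1-\omega)\lambda_k(m)$. The ratio $\lambda_i(m)/t_i$ is nonincreasing in $i$, so $A_k(m)\ge(\lambda_k(m)/t_k)\sum_{i\le k}t_i=\lambda_k(m)t_k$.
\end{proof}

\section{An adaptive fast gradient method for structured problems}\label{sec-method}

\subsection{The method}

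The method uses one uncapped run until it observes inexactness. It then copies the last error-free state of this run, called the \emph{seed}, into runs with different caps. The grid of caps is refined as $k$ grows, at a pace set by a sequence of positive integers $\{n_s\}_{s\ge0}$. This sequence is independent of the problem; one may take $n_s=s+1$.

\begin{method}[Adaptive fast gradient method]\label{alg}
\leavevmode
\begin{description}
\item[Initialization.] Call the oracle at $x_0$, let $l_0:=l_f(x_0;\cdot)$, and compute
\[
\hat x_0\in\argmin_{x\in Q}\Big\{l_0(x)+\frac L2\norm{x-x_0}^2\Big\},\qquad
b:=\frac L2\norm{\hat x_0-x_0}^2,\qquad V_0:=l_0(\hat x_0)+b.
\]
If $b=0$, set $(\hat x_k,V_k):=(\hat x_0,V_0)$ for all $k$ and stop. Otherwise define the seed $(\bar\psi,\bar S):=(l_0+\beta d,\,1)$.

\item[Phase I.] For $k=1,2,\ldots$, perform the shared iteration with a single run, consisting of the seed, the cap $\infty$, and the reserve $b$. If $\delta_k=0$, the updated pair becomes the seed. If $\delta_k>0$, keep $(\hat x_k,V_k)$ and the old seed, discard the run, put $k_1:=k$, and go to Phase II.

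\item[Phase II.] For $k=k_1+1,k_1+2,\ldots$, perform the shared iteration with all runs launched in this phase. Generation $s=0,1,\ldots$ is launched at the start of iteration $\max\{2^s,k_1+1\}$. It has one run for each cap
\[
m=2^{i/n_s},\qquad i=0,1,\ldots,2(s+1)n_s.
\]
Each of these runs starts from the seed with the reserve $B^0:=2^{-s}b$.
\end{description}
\end{method}

We put $k_1:=\infty$ if Phase I never ends. Iteration $k\ge1$ makes one oracle call and solves at most two subproblems per run. The number of runs is at most
\[
J_k:=\sum_{s\,:\,2^s\le k}\big(2(s+1)n_s+1\big).
\]

\subsection{Convergence analysis}

The number $b$ supplies the scale of the reserves. The following lemma will show that either $b$ is polynomially comparable to $D$, or $\hat x_0$ is already accurate enough.

\begin{lemma}\label{init}
We have $\Delta_0\le2\sqrt{bD}-b\le D$.
\end{lemma}

\begin{proof}
Put $r_0:=\norm{\hat x_0-x_0}$ and $r_*:=\norm{x^*-x_0}$, so that $Lr_*^2/2\le D$. For $\tau\in(0,1]$, comparing $\hat x_0$ with $(1-\tau)\hat x_0+\tau x^*$ gives
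\[
l_0(\hat x_0)+\frac L2r_0^2\le(1-\tau)l_0(\hat x_0)+\tau f^*+\frac L2\big((1-\tau)r_0+\tau r_*\big)^2.
\]
Subtract the left-hand side, divide by $\tau$, and let $\tau\to0$. This gives $l_0(\hat x_0)\le f^*+Lr_0(r_*-r_0)$. Hence $\Delta_0\le Lr_0r_*-b\le2\sqrt{bD}-b\le D$.
\end{proof}

For $k\ge1$, put $s(k):=\lfloor\frac12\log_2k\rfloor$ and $\theta_k:=16\sqrt{J_k\ln(k+1)/k}$, and define $\varepsilon_k$ by
\begin{equation}\label{def-eps}
1+\varepsilon_k:=
\begin{cases}
\dfrac{(1+8k^{-1/2})(1+n_{s(k)}^{-2})}{1-\theta_k}&\text{if }\theta_k\le1/2,\\[3mm]
(k+1)^2&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Apply Method~\ref{alg} to a structured problem with constants $L$ and $\delta$, using the MD and DA updates in any order. Let $D>0$ satisfy $D\ge Ld(x^*)/\sigma$.
\begin{itemize}
\item[(a)] If $\delta=0$, then $f(\hat x_k)-f^*\le D/t_k^2=\cE_k(D,0)$ for all $k\ge0$.
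\item[(b)] For all $\delta\ge0$ and $k\ge1$,
\begin{equation}\label{main-bound}
f(\hat x_k)-f^*\le(1+\varepsilon_k)\,\cE_k(D,\delta).
\end{equation}
If $\delta\le(k+1)D$, then more precisely
\begin{equation}\label{excess-bound}
f(\hat x_k)-f^*\le\delta+(1+\varepsilon_k)\big(\cE_k(D,\delta)-\delta\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{struc}, $f(\hat x_0)\le V_0+\delta$. Theorem~\ref{one-step}(a) and Lemma~\ref{init} then give
\begin{equation}\label{trivial}
f(\hat x_k)-f^*\le\Delta_k+\delta,\qquad\Delta_k\le\Delta_0\le D\qquad(k\ge0).
\end{equation}
If $b=0$, then $\Delta_0\le0$ and all assertions hold. Assume $b>0$.

The initial seed is admissible. It satisfies $V_0\le\bar\psi^*$ because $\beta d\ge\frac L2\norm{\cdot-x_0}^2$. By Theorem~\ref{one-step}(b), after each iteration $i<k_1$ the seed satisfies
\begin{equation}\label{seed}
\bar S=t_i^2,\qquad\bar SV_i\le\bar\psi^*,\qquad\text{and hence}\qquad\Delta_i\le D/t_i^2.
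\end{equation}
If $\delta=0$, then $k_1=\infty$, which proves (a).

We turn to (b). If $\delta>KD$, then \eqref{trivial} bounds the error by $(1+1/K)\delta$. This implies \eqref{main-bound}, since $\varepsilon_k\ge1/K$ and $\cE_k\ge\delta$. From now on let $\delta\le KD$, and put
\[
F^*:=\cE_k(D,\delta)-\delta\ \ge\ D/t_k^2\ \ge\ D/K^2.
\]
It suffices to prove $\Delta_k\le(1+\varepsilon_k)F^*$.

\smallskip
\emph{Step 1: reductions.} If $\theta_k>1/2$, the claim follows from $\Delta_k\le D\le K^2F^*$. So let $\theta_k\le1/2$. Since $J_k\ge3$, we have $J_k\ln K\ge1$ and $\theta_k\ge1/t_k$. If $k\le k_1$, then \eqref{seed} gives
\[
\Delta_k\le\Delta_{k-1}\le\frac D{t_k^2(1-1/t_k)}\le\frac{F^*}{1-\theta_k},
\]
as required. We may therefore assume $k>k_1$, and also $\Delta_k>F^*$. Lemma~\ref{init} then gives $2\sqrt{bD}-b>D/K^2$, so that
\begin{equation}\label{b-range}
\frac D{4K^4}<b<4D.
\end{equation}

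The values $V_i$ do not increase, so the seed still satisfies $\bar SV_i\le\bar\psi^*$ when any generation is launched. Hence \eqref{run-bound} applies to every run of Phase II. Since $\bar S=t_{k_1-1}^2$, Lemma~\ref{growth}(i) shows that a run with cap $m$ has $\lambda\le\lambda_i(m)$ at iteration $i$. After iteration $k$, every run thus satisfies
\begin{equation}\label{each-run}
S\Delta_k+B\le D+B^0+\delta P_k(m).
\end{equation}

\smallskip
\emph{Step 2: the total damping is small.} We have $\Delta_k>0$, $P_k(m)\le K^3$, $b/K\le B^0\le b$, and $K\ge2$. By \eqref{b-range} and \eqref{each-run}, every run satisfies
\[
B\le5D+K^4D\le2K^4D,\qquad\frac B{B^0}\le8K^9\le K^{12}.
\]
Summing Theorem~\ref{one-step}(c) over the iterations of Phase II gives
\[
\frac14\sum_{i=k_1+1}^k(1-w_i)^2\le\sum_j\ln\frac{B_j}{B_j^0}\le12J_k\ln K.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{lost}
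\sum_{i=k_1+1}^k(1-w_i)\le7\sqrt{kJ_k\ln K}.
\end{equation}

\smallskip
\emph{Step 3: one run is nearly optimal.} Take $s=s(k)$, so that $2^s\le\sqrt k<2^{s+1}$. Generation $s$ is launched at iteration $k_2:=\max\{2^s,k_1+1\}\le k$. Its largest cap is $4^{s+1}\ge K\ge t_k$, and its grid ratio $q=2^{1/n_s}$ satisfies $q-1\le1/n_s$. By Lemma~\ref{lem-E}(iii) and \eqref{b-range}, it contains a run $j$, with cap $m$, such that
\begin{equation}\label{good-run}
F_k(m)\le(1+n_s^{-2})F^*,\qquad B_j^0=2^{-s}b\le8D/\sqrt k.
\end{equation}

This run starts from $\bar S=t_{k_1-1}^2\ge\cA_m(k_1)$. By Lemma~\ref{growth}(ii), after iteration $k$ it has $S_j\ge\cA_m(\omega)$, where $\omega:=k_1+\sum_{i=k_2}^kw_{i,j}$. Using $k_2-k_1\le2^s$, $w_{i,j}\ge w_i$, and \eqref{lost}, we get
\[
0\le K-\omega\le\sqrt k+7\sqrt{kJ_k\ln K}\le8\sqrt{kJ_k\ln K}\le\theta_kt_k.
\]
Lemma~\ref{growth}(iii) gives $S_j\ge(1-\theta_k)A_k(m)$. From \eqref{each-run} and \eqref{good-run} we conclude that
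\[
\Delta_k\le\frac{(1+8k^{-1/2})D+\delta P_k(m)}{(1-\theta_k)A_k(m)}
\le\frac{1+8k^{-1/2}}{1-\theta_k}F_k(m)\le(1+\varepsilon_k)F^*.\qedhere
\]
\end{proof}

\subsection{Particular cases}

\begin{corollary}\label{cor-main}
For all $k\ge1$, Method~\ref{alg} satisfies
\begin{equation}\label{three-terms}
f(\hat x_k)-f^*\le(1+\varepsilon_k)\left(\frac{4D}{(k+1)^2}+2\sqrt{\frac{D\delta}{k+1}}+\delta\right).
\end{equation}
The following estimates hold with absolute constants.
\begin{itemize}
\item[(a)] If $n_s=s+1$, then $J_k=O(\ln^3(k+1))$ and $\varepsilon_k=O(1/\ln^2(k+1))$.
\item[(b)] If $n_s=\lceil2^{s/3}\rceil$, then $J_k=O(k^{1/3}\ln(k+1))$ and $\varepsilon_k=O(k^{-1/3}\ln(k+1))$.
\end{itemize}
In both cases $\limsup_{k\to\infty}(f(\hat x_k)-f^*)\le\delta$.
\end{corollary}

\begin{proof}
Theorem~\ref{main}(b) and Lemma~\ref{lem-E}(ii) give \eqref{three-terms}. The bounds on $J_k$ follow by summing over $s\le\log_2k$. In both cases $\theta_k\to0$, so the second line of \eqref{def-eps} applies to finitely many $k$ only. For the others, $\varepsilon_k=O(\theta_k+n_{s(k)}^{-2})$.
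\end{proof}

As an example, let $D/\delta=k^{3/2}$. Both bounds in \eqref{IF-bounds} are then at least of order $k^{1/2}\delta$, even if one stops at the best iteration before $k$. The bound \eqref{three-terms} is of order $k^{1/4}\delta$.

A single run with the right cap recovers the estimate of the IGM. We record this version of the result of \cite{DGN13} for general convex models, because it is the upper half of the exact minimax statement.

\begin{proposition}\label{tuned}
If $D$, $\delta$, and $k$ are known, then $k+1$ oracle calls suffice for the error $\cE_k(D,\delta)$.
\end{proposition}

\begin{proof}
Perform the shared iterations $0,\ldots,k$ with one run, starting from $(\psi,S)=(\beta d,0)$, the cap $m^*$, and any reserve. The first test point is $x_0$, so we may take $\hat x_{-1}:=x_0$ and $V_{-1}:=l_f(x_0;x_0)$. Then $f(\hat x_{-1})\le V_{-1}+\delta$. There is no damping and $B=B^0$ throughout. The weights are $\lambda_i(m^*)$, as shown in the proof of Lemma~\ref{growth}(ii). Thus \eqref{run-bound} gives $\Delta_k\le F_k(m^*)=\cE_k(D,\delta)-\delta$.
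\end{proof}

\section{Matching lower bounds for structured problems}\label{sec-lower}

In this section, a method may be randomized, may know $Q$, $L$, $D$, $\delta$, and $k$, and may use unlimited computation. It calls the oracle at $k+1$ points of $Q$ and outputs a point of $Q$.

\subsection{Coefficients of the hard instances}

\begin{lemma}\label{coeff}
Let $k\ge0$, $D>0$, $\delta\ge0$, and $\cE:=\cE_k(D,\delta)$. There are positive numbers $c_0,\ldots,c_{k+1}$ and $G_0,\ldots,G_k$ such that:
\begin{itemize}
\item[(i)] $c_{k+1}=\cE$, and $c_j\le c_i+\delta-G_i$ whenever $0\le i<j\le k+1$;
\item[(ii)] $\sum_{i=0}^kc_i^2/(4G_i)=D$;
\item[(iii)] if $\delta=0$, then $c_{i+1}=c_i-G_i$ and $c_i\ge2G_i$ for $0\le i\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\lambda_i:=\lambda_i(m^*)$. Set $c_{k+1}:=U_k:=\cE$ and, for $i=k,\ldots,0$,
\[
G_i:=\frac{U_i-\delta}{2\lambda_i-1},\qquad c_i:=2\lambda_iG_i,\qquad U_{i-1}:=\max\{U_i,c_i\}.
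\]
These numbers are positive because $U_i\ge\cE>\delta$. They satisfy
\begin{equation}\label{cU}
U_i=c_i+\delta-G_i,\qquad c_i-U_i=\frac{U_i-2\lambda_i\delta}{2\lambda_i-1}.
\end{equation}
For $j>i$ we have $c_j\le U_{j-1}\le U_i$, which proves (i).

For (ii), observe that
\[
\frac{c_i^2}{4G_i}=\lambda_ic_i-\lambda_i^2G_i=T_i-\delta\lambda_i^2,
\qquad\text{where }T_i:=\lambda_i^2U_i-\lambda_i(\lambda_i-1)c_i.
\]
By Lemma~\ref{lem-E}(i), it remains to show $\sum_iT_i=\cE\sum_i\lambda_i$. Let $p\in\{0,\ldots,k\}$ be the largest index with $t_p\le m^*$.

For $i>p$ we have $\lambda_i=m^*$ and $\cE\le2\lambda_i\delta$, with equality unless $\lambda_i=1$. Backward induction with \eqref{cU} gives $U_k=\cdots=U_p=\cE$, and $c_i=\cE$ unless $\lambda_i=1$. In either case $T_i=\lambda_i\cE$.

For $1\le i\le p$ we have $1<\lambda_i=t_i\le m^*$, so $2\lambda_i\delta\le\cE\le U_i$. By \eqref{cU}, $U_{i-1}=c_i$, and therefore $T_i=t_i^2U_i-t_{i-1}^2U_{i-1}$. Since $T_0=U_0$, the sum telescopes:
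\[
\sum_{i=0}^pT_i=t_p^2U_p=\cE\sum_{i=0}^p\lambda_i.
\]
This proves (ii). If $\delta=0$, then $p=k$, so $c_{i+1}=U_i=c_i-G_i$. Also $c_i=2\lambda_iG_i\ge2G_i$, which proves (iii).
\end{proof}

\subsection{The exact minimax error}

\begin{theorem}\label{lower}
Let $k\ge0$, $L>0$, $D>0$, $\delta\ge0$, and $\zeta>0$. In a Euclidean space of sufficiently large dimension, let
\[
Q:=\{x:x\ge0,\ \norm{x}_2\le r\},\qquad r:=\sqrt{2D/L},\qquad d(x):=\tfrac12\norm{x}_2^2,
\]
so that $\sigma=1$ and $Ld(x)\le D$ on $Q$.
\begin{itemize}
\item[(a)] For every method with $k+1$ oracle calls, there is a structured problem on $Q$ with constants $L$ and $\delta$ on which its expected error is at least $\cE_k(D,\delta)-\zeta$.
\item[(b)] If $\delta=0$, the same holds when $f$ is the maximum of finitely many convex functions with $L$-Lipschitz gradients on the whole space, and the oracle returns the values and gradients of all of them.
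\end{itemize}
\end{theorem}

\begin{proof}
Take the numbers of Lemma~\ref{coeff} and a small $\epsilon\in(0,1)$. Put
\[
\gamma_i:=\sqrt{2LG_i}\quad(0\le i\le k),\qquad
\gamma_{k+1}:=\frac{\cE}{\sqrt\epsilon\,r},\qquad
\eta:=\frac\epsilon{\max_{i\le k+1}\gamma_i},\qquad
\bar c:=\sum_{i=0}^kc_i.
\]
Take $k+2$ disjoint blocks of $n$ coordinates. For $i=0,\ldots,k+1$, draw a coordinate $\pi_i$ from block $i$, uniformly and independently. Define $v$ by
\[
v^{(\pi_i)}:=(1-\epsilon)c_i/\gamma_i\quad(i\le k),\qquad v^{(\pi_{k+1})}:=\sqrt\epsilon\,r,
\]
with all other coordinates zero. By Lemma~\ref{coeff}(ii), $\norm{v}_2^2=((1-\epsilon)^2+\epsilon)r^2\le r^2$, so $v\in Q$.

A point of $Q$ has at most $r^2/\eta^2$ coordinates larger than $\eta$. Hence, for a random point $y\in Q$ independent of $\pi_i$,
\begin{equation}\label{guess}
\Pr\big(y^{(\pi_i)}>\eta\big)\le\frac{r^2}{n\eta^2}.
\end{equation}
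We denote the queries by $y_0,\ldots,y_k$ and the output by $y_{k+1}$.

\smallskip
(a) Define
\[
h_i(x):=c_i-i\epsilon-\gamma_ix^{(\pi_i)},\qquad f:=\max_{0\le i\le k+1}h_i.
\]
Then $f^*\le f(v)\le\epsilon\bar c$. For $y\in Q$, let $I(y)$ be the least $i\le k$ with $y^{(\pi_i)}\le\eta$, and let $I(y):=k+1$ if there is none. The oracle returns
\[
l_f(y;\cdot):=\max_{i\le I(y)}h_i.
\]

The first inequality in \eqref{struc} is clear, and so is the second when $I(y)=k+1$. Let $i=I(y)\le k$, $j>i$, and $x\in Q$. Minimizing over $x^{(\pi_i)}\in\Real$ and using Lemma~\ref{coeff}(i), we get
\[
h_i(x)+\frac L2\norm{x-y}_2^2+\delta
\ge c_i-i\epsilon-\gamma_iy^{(\pi_i)}-G_i+\delta
\ge c_j-j\epsilon\ge h_j(x),
\]
where the last step uses $x\ge0$. Thus \eqref{struc} holds.

Simulate the method, answering call $i$ with $\max\{h_j:j\le\min\{I(y_i),i\}\}$. This answer depends only on $y_i$ and $\pi_0,\ldots,\pi_i$. Hence the simulated $y_i$ is independent of $\pi_i$ for every $i\le k+1$. By \eqref{guess}, with probability at least $1-(k+2)r^2/(n\eta^2)$ we have $y_i^{(\pi_i)}\le\eta$ for all these $i$. On this event $I(y_i)\le i$ for all $i\le k$, so the simulation coincides with the true execution. Moreover,
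\begin{equation}\label{gap}
f(y_{k+1})-f^*\ge\cE-(k+2)\epsilon-\epsilon\bar c,
\end{equation}
because $f\ge h_{k+1}$. The error is nonnegative outside this event. Choose $\epsilon$ small and then $n$ large. The error averaged over $\pi$ and over the randomness of the method is at least $\cE-\zeta$, so some fixed $\pi$ proves (a).

\smallskip
(b) For $i\le k$, let
\[
H_i(\tau):=\max_{0\le g\le\gamma_i}\Big\{g\tau-\frac{g^2}{2L}\Big\}.
\]
This function is convex, and its derivative is $L$-Lipschitz with values in $[0,\gamma_i]$. It vanishes, together with its derivative, for $\tau\le0$. It satisfies $H_i(\tau)\ge\gamma_i\tau-G_i$, with equality for $\tau\ge\gamma_i/L$.

The components of $f$ are indexed by all sequences $\alpha=(\alpha_0,\ldots,\alpha_j)$ with $0\le j\le k+1$ and $\alpha_i$ in block $i$. If $\alpha_0\ne\pi_0$, put $f_\alpha:=0$. Otherwise let $a(\alpha)$ be the largest $a\le j$ with $(\alpha_0,\ldots,\alpha_a)=(\pi_0,\ldots,\pi_a)$, and put
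\[
f_\alpha(x):=c_0-\sum_{i=0}^j\gamma_ix^{(\alpha_i)}+\sum_{i<a(\alpha)}H_i\big(x^{(\pi_i)}-\eta\big).
\]
Each $f_\alpha$ is separable and convex with an $L$-Lipschitz gradient. Let $f:=\max_\alpha f_\alpha$. For $\alpha=\pi$, Lemma~\ref{coeff}(iii) gives
\begin{equation}\label{saddle-low}
f(x)\ge c_0-\sum_{i=0}^k(G_i+\gamma_i\eta)-\gamma_{k+1}x^{(\pi_{k+1})}
\ge\cE-(k+1)\epsilon-\gamma_{k+1}x^{(\pi_{k+1})}.
\end{equation}

Next we bound $f(v)$. The function $\tau\mapsto H_i(\tau)-\gamma_i\tau$ is $\gamma_i$-Lipschitz. It equals $-G_i$ at $\tau=c_i/\gamma_i$, because $c_i\ge2G_i$ means $c_i/\gamma_i\ge\gamma_i/L$. Its value at $v^{(\pi_i)}$ is therefore at most $-G_i+\epsilon c_i$. Since $v\ge0$ and $H_i$ is nondecreasing, every $\alpha$ with $\alpha_0=\pi_0$ and $a=a(\alpha)$ satisfies
\[
f_\alpha(v)\le c_0+\sum_{i<a}(-G_i+\epsilon c_i)-\gamma_av^{(\pi_a)}
=c_a-\gamma_av^{(\pi_a)}+\epsilon\sum_{i<a}c_i\le\epsilon\bar c.
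\]
Thus $f^*\le\epsilon\bar c$.

Finally, simulate the method, answering call $i$ with $a(\alpha)$ replaced by $\min\{a(\alpha),i\}$. This answer again depends only on $y_i$ and $\pi_0,\ldots,\pi_i$, so the simulated $y_i$ is independent of $\pi_i,\ldots,\pi_{k+1}$. By \eqref{guess}, with probability at least $1-(k+2)^2r^2/(n\eta^2)$ we have $y_i^{(\pi_j)}\le\eta$ for all $0\le i\le j\le k+1$. On this event all omitted terms vanish together with their gradients, so the simulation coincides with the true execution. Then \eqref{saddle-low} gives \eqref{gap}, and we finish as in (a).
\end{proof}

Proposition~\ref{tuned} and Theorem~\ref{lower} together give the following.

\begin{corollary}
Over all spaces, feasible sets, and prox-functions, the minimax error of $k+1$ oracle calls on structured problems with constants $L$, $\delta$ and with $Ld(x^*)/\sigma\le D$ equals $\cE_k(D,\delta)$. This holds for deterministic and for randomized methods.
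\end{corollary}

Since $t_k/k\to1/2$, Lemma~\ref{lem-E}(ii) also shows that none of the coefficients $4$, $2$, and $1$ in \eqref{three-terms} can be reduced: each of the three terms dominates the other two for a suitable ratio $D/\delta$.

\section{Concluding remarks}

For the structured class of Ito and Fukuda, the minimax error is $\cE_k(D,\delta)$. One method reaches it up to a factor tending to one, without knowing $D$, $\delta$, or $k$. In terms of asymptotic oracle complexity, there is therefore no need to choose between the classical, the fast, and the intermediate methods. The results have the following limits.

\begin{itemize}
\item The sequence $\varepsilon_k$ is uniform over all problems, but our unoptimized constants make it small only for very large $k$. The method also solves several subproblems per oracle call. We make no claim about its practical efficiency, and we do not know the smallest possible $\varepsilon_k$.

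\item The constant $L$ is still an input. Theorem~\ref{one-step}(a) uses that all runs share the same $L$.

\item The lower bounds use high dimension and non-affine models. Subclasses can have better constants \cite{JDR,KF16}, and particular feasible sets can have better rates \cite{MBGM26}. We do not determine the exact minimax error for affine inexact oracles.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BT09} A. Beck and M. Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, \emph{IEEE Trans. Image Process.} 18 (2009), 2419--2434.

\bibitem{CH22} Y. Carmon and O. Hinder, Making SGD parameter-free, \emph{Conference on Learning Theory}, 2022.

\bibitem{CH24} Y. Carmon and O. Hinder, The price of adaptivity in stochastic convex optimization, \emph{Conference on Learning Theory}, 2024; arXiv:2402.10898.

\bibitem{CMS07} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, Improved second-order bounds for prediction with expert advice, \emph{Mach. Learn.} 66 (2007), 321--352.

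\bibitem{DGN13} O. Devolder, F. Glineur, and Yu. Nesterov, Intermediate gradient methods for smooth convex problems with inexact oracle, CORE Discussion Paper 2013/17, 2013.

\bibitem{DGN14} O. Devolder, F. Glineur, and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, \emph{Math. Program.} 146 (2014), 37--75.

\bibitem{Dr17} Y. Drori, The exact information-based complexity of smooth convex minimization, \emph{J. Complexity} 39 (2017), 1--16.

\bibitem{EK16} T. van Erven and W. M. Koolen, MetaGrad: multiple learning rates in online learning, \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{GT19} A. V. Gasnikov and A. I. Tyurin, Fast gradient descent for convex minimization problems with an oracle producing a $(\delta,L)$-model of function at the requested point, \emph{Comput. Math. Math. Phys.} 59 (2019), 1085--1097.

\bibitem{IF} M. Ito and M. Fukuda, A family of subgradient-based methods for convex optimization problems in a unifying framework, arXiv:1403.6526, 2014, revised December 2015.

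\bibitem{JDR} U. Jang, S. Das Gupta, and E. K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA, arXiv:2305.15704.

\bibitem{KDG21} D. Kamzolov, P. Dvurechensky, and A. V. Gasnikov, Universal intermediate gradient method for convex problems with inexact oracle, \emph{Optim. Methods Softw.} 36 (2021), 1289--1316.

\bibitem{KF16} D. Kim and J. A. Fessler, Optimized first-order methods for smooth convex minimization, \emph{Math. Program.} 159 (2016), 81--107.

\bibitem{MBGM26} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, and M. Molina, Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880.

\bibitem{MD23} K. Mishchenko and A. Defazio, Prodigy: an expeditiously adaptive parameter-free learner, arXiv:2306.06101.

\bibitem{NY83} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

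\bibitem{Nes83} Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Soviet Math. Dokl.} 27 (1983), 372--376.

\bibitem{Nes05} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} 103 (2005), 127--152.

\bibitem{RJS24} A. Rodomanov, X. Jiang, and S. U. Stich, Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction, \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{Tseng08} P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, technical report, University of Washington, 2008.

\bibitem{ZG26} A. Zoll and B. Grimmer, Inexactly smooth performance estimation and new optimized gradient methods, arXiv:2606.01505.

\end{thebibliography}

\end{document}
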